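# On the range of the gap between logistic and square loss for structured Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a classifier is better trained with the logistic or the square loss depends on the data. Studies of structured Gaussian models suggest that easy tasks favor the logistic loss, and more strongly as they become easier. We ask how large the gap can be, in either direction, when the covariance and the teacher are arbitrary.

We consider linear classifiers on Gaussian features in the proportional limit. Labels come from a linear sign teacher and are flipped with probability $\Delta\le 1/4$, and each loss is given its best positive ridge penalty. We prove that the errors with respect to the teacher satisfy, up to universal constants,
$$\epsilon_{\rm sq}\big(\epsilon_{\rm sq}+\Delta^{1/4}\big)\ \lesssim\ \epsilon_{\log}\ \lesssim\ \frac{\epsilon_{\rm sq}}{\epsilon_{\rm sq}^{1/2}+\Delta^{1/3}},$$
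and that every pair in this range occurs, up to constants, when $\epsilon_{\rm sq}$ is small. Without label noise, either error can therefore be as small as the square of the other. Isotropic data attains the lower end. The upper end is attained by easy, aligned three-block models, on which the saddle-point equations of every non-increasing convex loss give an error of at least the same order.

## 1 Introduction

The square loss is an odd choice for classification, since it penalizes predictions that are correct and confident. It nevertheless often performs as well as the logistic loss, and theory has traced the difference between the two to the structure of the data.

D'Ascoli, Gabrié, Sagun and Biroli [1] studied this dependence for random feature models trained on *strong and weak features*. The inputs consist of blocks, each with its own variance and its own alignment with the teacher. As the alignment increased, they saw the task become easier and the logistic loss pull further ahead. For power-law spectra, Cui et al. [2] likewise found that the max-margin classifier always has a better rate than tuned least squares.

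Both works follow a particular family of data structures. Here we let the structure vary freely and ask:

- (i) how much structure can add to the advantage of the logistic loss;
- (ii) whether it can hand the advantage to the square loss on easy tasks, and by how much;
- (iii) how label flipping limits the two effects.

**Contributions.** We determine, up to universal constants, the attainable pairs of tuned errors for Gaussian features in the proportional limit (Theorem 1). The answer to (i) is at most a constant factor: at a given square-loss error, isotropic data is already the best case for the logistic loss. The answer to (ii) is a full square root, even for noiseless and aligned data. For (iii), flips with probability $0<\Delta\le1/4$ cap the advantage of the logistic loss at order $\Delta^{-1/4}$ and that of the square loss at order $\Delta^{-1/3}$. Both caps are attained.

The proof rests on a formula, sharp up to constants, for the tuned logistic error under any spectrum (Theorem 2). At the level of the saddle-point equations, the two square-root effects extend to other convex losses (Theorem 3). The reversal also occurs in the Gaussian equivalent of the two-block random feature model of [1] (Section 5).

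## 2 Related Work

Exact asymptotics for convex losses on structured features were obtained in [3, 4, 5], and we use the equations of Loureiro et al. [5]. They give the error of one structure at a time, as the solution of a nonlinear system. Our task is to estimate that solution uniformly over all structures.

For isotropic noiseless data with $N$ samples in dimension $D$, it is known that the logistic loss reaches an error of order $D/N$, while least squares reaches $\sqrt{D/N}$ [6]. This is the lower end of our range at $\Delta=0$. Taheri et al. [7] bound the error of all convex losses on isotropic data through the Fisher information, and our Theorem 3(i) uses a bound of the same type. The rates of [2] come from a heuristic analysis of the equations of [5] for power laws. For Gaussian mixtures, a different data model, the square loss is optimal among unregularized convex losses [8]. In very high dimension, the max-margin and least-squares solutions can coincide [9].

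Our example uses the known fact that many weak features act as a ridge penalty [10, 11]. Shamir [12] showed that such features turn the max-margin classifier into a minimizer of a squared hinge loss. Wu et al. [13] compare regression algorithms instance by instance, and also use a flat spectral tail to separate them. We are not aware of an earlier comparison of the two classification losses over all spectra, or of a polynomial advantage of least squares over tuned logistic regression for a noiseless Gaussian halfspace.

## 3 A model of arbitrary data structure

**Gaussian feature model.** Let $\mathbf g\sim\mathcal N(0,I_P)$. The student sees $\mathbf z=\Sigma^{1/2}\mathbf g$, where $\Sigma=\mathrm{diag}(u_1,\dots,u_P)$ and $0\le u_j\le\Lambda$. The label is $y=\mathrm{sign}(\mathbf t\cdot\mathbf g)$ for a unit vector $\mathbf t$, flipped independently with probability $\Delta\in[0,1/4]$. From $N$ samples, the student computes
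$$\hat{\mathbf w}=\arg\min_{\mathbf w}\ \frac1N\sum_{i=1}^N\ell(y_i\,\mathbf w\cdot\mathbf z_i)+\frac\lambda2\|\mathbf w\|^2,\qquad\lambda>0,$$
with $\ell(\omega)=\frac12(1-\omega)^2$ or $\ell(\omega)=\log(1+e^{-\omega})$. Its error $\epsilon$ is the probability of disagreeing with the teacher on a new input. The test error on flipped labels is $\Delta+(1-2\Delta)\epsilon$.

We let $N\to\infty$ and assume the weak convergence
$$\frac1N\sum_j\delta_{u_j}\to\mu,\qquad\sum_jt_j^2\,\delta_{u_j}\to\nu .$$
A *data structure* is such a pair. Thus $\mu$ is a finite measure and $\nu$ a probability measure on $[0,\Lambda]$, and we require that neither be concentrated at $0$. An atom of $\nu$ at $0$ is a part of the teacher that the student cannot see. Rescaling $\Sigma$ only rescales $\lambda$. A block model has one atom per block.

We write $\epsilon_{\rm sq}$ and $\epsilon_{\log}$ for the infimum over $\lambda>0$ of the limiting error. The symbols $\lesssim$ and $\asymp$ hide universal constants, which do not depend on $\mu,\nu,\Lambda,\lambda$ or $\Delta$.

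**Saddle-point equations.** Let $G,Z$ be independent standard Gaussians. Independently of them, let $X=|G|$ with probability $1-\Delta$ and $X=-|G|$ otherwise. For order parameters $(M,s,V)$, put
$$\omega=MX+sZ,\qquad r(\omega)=\arg\min_{a}\Big[\frac{a^2}{2V}+\ell(\omega+a)\Big],\qquad p=r/V .$$
With $k(u)=u/(\hat Vu+\lambda)$, the equations are
$$\begin{aligned}
\hat V&=-\mathbb E\,p'(\omega), & \hat m&=\mathbb E[Xp(\omega)]+M\hat V, & \hat q&=\mathbb E\,p(\omega)^2,\\
V&=\int k\,d\mu, & M&=\hat m\int k\,d\nu, & s^2&=\hat m^2\,\mathrm{Var}_\nu(k)+\hat q\int k^2d\mu .
\end{aligned}\tag{1}$$

**Proposition 1.** *For both losses and every $\lambda>0$, (1) has a solution with $M,s,V>0$, and $\epsilon\to\frac1\pi\arctan(s/M)$ in probability. For the logistic loss, this solution is unique, is continuous in $\lambda$, and satisfies $M^2+s^2\le2\Lambda/\lambda$.*

This is essentially Theorem 1 of [5] in other variables. Our hypotheses are phrased differently, so Appendix A.7 includes a proof.

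**Spectral quantities.** For an effective ridge $\tau>0$, let $S_\tau(u)=u/(u+\tau)$ and
$$A=\int S_\tau\,d\nu,\quad b=1-A,\quad v=\frac{\mathrm{Var}_\nu(S_\tau)}{A^2},\quad d=\int S_\tau\,d\mu,\quad d_2=\int S_\tau^2\,d\mu,\quad\psi=\frac{d_2}{A^2}.$$
Here $b$ measures how much the ridge shrinks the teacher, and $v$ how much it rotates it. The quantities $d$ and $d_2$ are degrees of freedom per sample. We also set
$$H=\sqrt b+\sqrt\Delta+d,\qquad K=\sqrt b+\Delta^{1/3},\qquad E_{\rm sq}=v+\psi,\qquad E_{\log}=v+H\psi .$$
All of these are functions of $\tau$.

**Main analytical results.** Define
$$f_-(\epsilon)=\epsilon\,(\epsilon+\Delta^{1/4}),\qquad f_+(\epsilon)=\frac{\epsilon}{\epsilon^{1/2}+\Delta^{1/3}} .$$

**Theorem 1 (range of the gap).** *Let $0\le\Delta\le1/4$.*

*(i) Every data structure satisfies $f_-(\epsilon_{\rm sq})\lesssim\epsilon_{\log}\lesssim f_+(\epsilon_{\rm sq})$.*

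*(ii) There is a universal $\epsilon_0>0$ with the following property. If $0<\epsilon_1\le\epsilon_0$ and $f_-(\epsilon_1)\le\epsilon_2\le f_+(\epsilon_1)$, some data structure has $\epsilon_{\rm sq}\asymp\epsilon_1$ and $\epsilon_{\log}\asymp\epsilon_2$. For $\epsilon_2=f_-(\epsilon_1)$ it can be taken isotropic. For $\epsilon_2\ge\epsilon_1$ it can be taken to be a three-block model in which blocks of larger variance have larger teacher weights.*

**Theorem 2 (tuned errors).** *For every data structure and $0\le\Delta\le1/4$,*
$$\epsilon_{\rm sq}^2\asymp\min\Big\{1,\ \inf_{\tau:\ d\le1}E_{\rm sq}\Big\},\qquad\epsilon_{\log}^2\asymp\min\Big\{1,\ \inf_{\tau:\ d\le K}E_{\log}\Big\}.$$
*The second estimate remains true with the constraint $d\le cK$, for any fixed $c>0$, with constants depending on $c$.*

**Theorem 3 (other losses).** *Let $0\le\Delta\le1/4$ and let $\ell:\mathbb R\to\mathbb R$ be convex and not affine. Let $(M,s,V)$ be a positive solution of (1) for some $\lambda>0$, and put $\epsilon_\ell=\frac1\pi\arctan(s/M)$.*

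*(i) For every data structure, $\epsilon_\ell\gtrsim\epsilon_{\rm sq}(\epsilon_{\rm sq}+\sqrt\Delta)$.*

*(ii) If $\ell$ is non-increasing, then $\epsilon_\ell\gtrsim\epsilon_2$ on the three-block models of Theorem 1(ii).*

*The constants do not depend on $\ell$.*

**Steps and validity of the analysis.** Section 4 constructs the structures of Theorem 1(ii). The general estimates are proved in the Appendix. Theorems 1 and 2 concern the actual estimators, with $N\to\infty$ taken before $\lambda$ is optimized. Theorem 3 concerns solutions of (1), which give the limiting error of the estimator under the hypotheses of [5].

## 4 Effect of data structure on the gap

**Behavioral differences between losses.** Theorem 2 isolates two differences. On an easy task, the logistic fit is determined by the samples near the decision boundary, which make up a fraction of order $H$ of the data. This multiplies the variance term $\psi$ by $H$, which is an advantage. But these samples must also supply all the degrees of freedom of the fit, so the constraint $d\le1$ tightens to $d\le K$. The effective ridge may then be forced up, which increases the rotation $v$. The two ends of Theorem 1 are the extreme cases of these two effects.

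**Isotropic data is the best case for the logistic loss.** Take $\epsilon_0\le1/10$ and $f_-(\epsilon_1)\le\epsilon_2\le\epsilon_1$. Let
$$\mu=\epsilon_1^2\,\delta_1,\qquad\nu=(1-\eta)\delta_1+\eta\,\delta_0,\qquad\eta\in\{0,\epsilon_2^2\}.$$
For all $\tau$ we have $v\asymp\eta$, $\psi\asymp\epsilon_1^2$ and $d\le\epsilon_1^2$. Hence $\epsilon_{\rm sq}\asymp\epsilon_1$.

Choose $\tau$ with $\tau/(1+\tau)=\epsilon_2^2$. Then $\epsilon_2^2\le b\le2\epsilon_2^2$, so $d\le\epsilon_1^2\le\epsilon_2\le K$, and
$$E_{\log}\lesssim\eta+(\epsilon_2+\sqrt\Delta)\,\epsilon_1^2\lesssim\epsilon_2^2 .$$
Thus $\epsilon_{\log}\lesssim\epsilon_2$. For $\eta=\epsilon_2^2$, the matching lower bound follows from $v\ge\eta$. For $\eta=0$, the data is isotropic with $P/N\to\epsilon_1^2$, and Theorem 1(i) gives the matching bound when $\epsilon_2=f_-(\epsilon_1)$.

**The square loss can be better on easy tasks.** Now let $\epsilon_1\le\epsilon_2\le f_+(\epsilon_1)$, and put
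$$\chi=\epsilon_1/\epsilon_2\in[\sqrt{\epsilon_1}+\Delta^{1/3},\,1],\qquad\eta=\epsilon_2^2/2\le\chi^2/2 .$$
Consider three blocks, with $m_1,m_2>0$ and $m_1+m_2\le\epsilon_1^2$:

| block | size divided by $N$ | input variance | mass under $\nu$ |
|---|---|---|---|
| strong | $m_1$ | $u_1=2\chi^{-3}$ | $1-\eta$ |
| weak | $m_2$ | $u_2=\chi^{-1}$ | $\eta$ |
| junk | $\epsilon_1^{-2}$ | $\epsilon_1^2$ | $0$ |

The mean squared teacher weight on a block is proportional to its mass under $\nu$, divided by its size and its variance. Taking $m_1$ small therefore makes the alignment ratio $r_\beta$ of [1] as large as we wish.

For $\tau\le1/\chi$, and in fact for any $u_1\ge2\chi^{-3}$,
$$S_\tau(u_1)-S_\tau(u_2)=\frac{\tau(u_1-u_2)}{(u_1+\tau)(u_2+\tau)}\in[\tau\chi/6,\ \tau\chi].$$
Also $b\le\tau/u_1+\eta/2$. On this range of $\tau$ we obtain
$$A\ge\tfrac12,\qquad b\le\tfrac34\chi^2,\qquad v\asymp\epsilon_1^2\tau^2 .\tag{2}$$
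Directly from the definitions, for all $\tau$,
$$\frac1{\tau+\epsilon_1^2}\le d\le\epsilon_1^2+\frac1\tau,\qquad d_2\le\epsilon_1^2+\frac{\epsilon_1^2}{\tau^2}.\tag{3}$$
We also use Lemma 1 of the Appendix: $v$ is non-decreasing, and $E_{\rm sq}(\rho\tau)\le\rho^2E_{\rm sq}(\tau)$ for $\rho\ge1$.

*Square loss.* By (3), the root of $d=1$ lies in $[1/2,2]$. On this interval, $E_{\rm sq}\le16E_{\rm sq}(1/2)\lesssim\epsilon_1^2$. Every $\tau$ with $d\le1$ has $v(\tau)\ge v(1/2)\gtrsim\epsilon_1^2$. Hence $\epsilon_{\rm sq}\asymp\epsilon_1$. By (7) below, this order is already reached as $\lambda\to0$, with no tuning.

*Logistic loss, lower bound.* Fix a constant $C\ge1$, assume $\epsilon_0^2\le1/(4C)$, and suppose $d(\tau)\le CK(\tau)$. If $\tau\le1/\chi$, then $K\le2\chi$, and (3) gives
$$\tau\ge\frac1{2C\chi}-\epsilon_1^2\ge\frac1{4C\chi}.$$
The last bound also holds if $\tau>1/\chi$. Monotonicity of $v$ and (2) yield
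$$d(\tau)\le CK(\tau)\quad\Longrightarrow\quad v(\tau)\gtrsim\epsilon_2^2/C^2 .\tag{4}$$
Taking $C=1$ in Theorem 2 gives $\epsilon_{\log}\gtrsim\epsilon_2$.

*Logistic loss, upper bound.* At $\tau=1/\chi$ we have $b\ge\chi^2/6$, so $d\le2\chi\le5K$. Moreover $E_{\log}\lesssim\epsilon_2^2+\epsilon_1^2$. Theorem 2 with $c=5$ gives $\epsilon_{\log}\lesssim\epsilon_2$. This completes the proof of Theorem 1(ii).

The junk block imposes an effective ridge of order at least $1/d$. Least squares can use all the samples and reach $\tau\asymp1$. The logistic loss uses a fraction of order at most $\chi$, so its effective ridge is larger by a factor of order at least $1/\chi$. That is enough to distort the weak block, and no positive penalty can undo it.

**Effect of label flipping.** For $\Delta=0$, Theorem 1 reads $\epsilon_{\rm sq}^2\lesssim\epsilon_{\log}\lesssim\epsilon_{\rm sq}^{1/2}$. For $0<\Delta\le1/4$, letting $\epsilon_1\to0$ gives
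$$\sup_{(\mu,\nu)}\frac{\epsilon_{\rm sq}}{\epsilon_{\log}}\asymp\Delta^{-1/4},\qquad\sup_{(\mu,\nu)}\frac{\epsilon_{\log}}{\epsilon_{\rm sq}}\asymp\Delta^{-1/3}.$$
For small $\Delta$, the worst case of the logistic loss is therefore the more severe of the two.

## 5 Random features

The Gaussian equivalent of the model of [1], with activation $\tanh$, has features
$$\mathbf z=\kappa_1\mathbf F\mathbf x/\sqrt D+\kappa_\star\boldsymbol\zeta .$$
Here $\mathbf x\sim\mathcal N(0,\Sigma_x)$ in $\mathbb R^D$ with $\mathrm{tr}\,\Sigma_x=D$. The $P\times D$ matrix $\mathbf F$ and the vector $\boldsymbol\zeta$ are standard Gaussian, and $\kappa_1,\kappa_\star>0$ are constants of the activation. The teacher is $\mathrm{sign}(\boldsymbol\beta\cdot\mathbf x)$.

After a rotation, and with one extra coordinate of zero variance, this is a case of Section 3. Theorems 1(i) and 2 thus apply at every width, along any subsequence on which the spectral measures converge. We do not prove the equivalence with the nonlinear model; see [1, 14].

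The reversal needs no junk block here, because the nonlinearity supplies one.

**Proposition 2.** *Let $0\le\Delta\le1/4$ and let $\epsilon_1$ be below a universal constant. There is a two-block model with $N/D=\epsilon_1^{-2}$ whose Gaussian equivalent has $\epsilon_{\rm sq}\asymp\epsilon_1$ and $\epsilon_{\log}\asymp f_+(\epsilon_1)$ for all sufficiently large $P/D$.*

*Proof.* Take $\epsilon_2=f_+(\epsilon_1)$, with $\chi,\eta$ as in Section 4, and put $c_\star=\kappa_1^2/\kappa_\star^2$. Use two blocks of equal size, with variances $\sigma_2=\epsilon_1^2/(c_\star\chi)$ and $\sigma_1=2-\sigma_2$. Give them the shares $\eta$ and $1-\eta$, respectively, of the variance of $\boldsymbol\beta\cdot\mathbf x$. Then $u_i=c_\star\sigma_i/\epsilon_1^2$ satisfy $u_2=\chi^{-1}$ and, for small $\epsilon_1$, $u_1\ge2\chi^{-3}$.

After rescaling, the feature covariance is
$$\mathbf U\mathbf U^\top+\frac NPI,\qquad\mathbf U=\sqrt{\frac{c_\star N}{DP}}\ \mathbf F\,\Sigma_x^{1/2}.$$
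It has $P-D$ eigenvalues equal to $N/P$, and the others have mass $\epsilon_1^2$ under $\mu$. For large $P/D$, the upper bounds in (3) therefore hold for all $\tau$, and the lower bound holds for $\tau\le1/\chi$.

Let $(a_j,\mathbf v_j)$ be the eigenpairs of $\mathbf U^\top\mathbf U$, and let $\mathbf t_0$ be the unit vector along $\Sigma_x^{1/2}\boldsymbol\beta$. The teacher measure puts mass $(\mathbf v_j\cdot\mathbf t_0)^2a_j/(a_j+N/P)$ at $a_j+N/P$, and the rest at $0$. With high probability $\|\mathbf F^\top\mathbf F/P-I\|\lesssim\sqrt{D/P}$. Hence $\nu\to(1-\eta)\delta_{u_1}+\eta\delta_{u_2}$ weakly as $P/D\to\infty$.

The proofs of $\epsilon_{\rm sq}\asymp\epsilon_1$ and $\epsilon_{\log}\gtrsim\epsilon_2$ need (2) only at $\tau\in\{1/2,\,1/(4\chi),\,1/\chi\}$, because $b$ and $v$ are monotone. They therefore persist for large $P/D$. Theorem 1(i) gives $\epsilon_{\log}\lesssim\epsilon_2$. ∎

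In this two-block example the strong block carries almost all of the teacher's variance. Unlike in the three-block example, its individual teacher weights are the smaller ones.

## 6 Conclusion

For Gaussian features with tuned positive ridge penalties, the difficulty of a task does not decide which loss is better. On arbitrarily easy noiseless tasks, either error can be of the order of the square of the other, and no wider gap is possible. The trend observed in [1] reflects the variance reduction obtained by fitting only the samples near the boundary. The same concentration on few samples amplifies the implicit ridge of weak features, and this can reverse the trend.

Our estimates hold up to constants, so they do not rank the losses when the errors are comparable. The exact boundary of the attainable region remains open, as does a finite-sample version of Theorem 1.

## A Analytical derivations

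### A.1 Outline and basic identities

We first rewrite (1) in terms of $\tau$ and solve the square loss. We then control how the spectral quantities vary with $\tau$ (A.2) and estimate the logistic solution (A.3). Sections A.4–A.6 prove Theorems 2, 1(i) and 3, and Section A.7 proves Proposition 1.

Consider a positive solution of (1) for a convex, non-affine loss. The function $r$ is non-increasing, $1$-Lipschitz and non-constant, so $\hat V>0$. Put
$$\tau=\lambda/\hat V,\qquad T=s/M,\qquad R(x)=\mathbb E\,r(Mx+sZ),\qquad\gamma=(1-2\Delta)\sqrt{2/\pi}.$$
Note that $\gamma\asymp1$ and $\frac1\pi\arctan T\asymp\min(1,T)$.

The density of $X$ is a multiple of the Gaussian density on each half-line, and jumps by $\gamma$ at $0$. Integration by parts gives $\mathbb E[XR(X)]=\gamma R(0)+\mathbb E R'(X)$, that is, $V\hat m=\gamma R(0)$. Since $M>0$, we have $R(0)>0$. Substituting $k=S_\tau/\hat V$ in (1) gives
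$$d=V\hat V=-\mathbb E\,r'(\omega)\le1,\qquad Md=\gamma R(0)A,\qquad\mathbb E[XR(X)]=\gamma R(0)\,b,\tag{5}$$
$$T^2=v+B\psi,\qquad B=\frac{\mathbb E\,r(\omega)^2}{\gamma^2R(0)^2}.\tag{6}$$

For the square loss, $p=(1-\omega)/(1+V)$. Hence $\hat V=1-d$, $M=\gamma A$ and $B=\gamma^{-2}-1+b^2+A^2T^2$. This gives
$$\lambda=\tau(1-d),\qquad T^2=\frac{v+(\gamma^{-2}-1+b^2)\,\psi}{1-d_2}.\tag{7}$$
The map $\tau\mapsto\tau(1-d)$ is an increasing bijection from $\{d<1\}$ onto $(0,\infty)$, and (7) defines a solution for each $\lambda$.

Since $\gamma^{-2}-1\asymp1$, we always have $T^2\gtrsim E_{\rm sq}$. If $E_{\rm sq}\le1/2$, then $d_2\le1/2$ and $T^2\lesssim E_{\rm sq}$. By continuity in $\tau$, the first formula of Theorem 2 follows.

### A.2 Changing the effective ridge

The function $d$ is continuous and strictly decreasing to $0$. The function $K$ is continuous and non-decreasing, with limit at least $1$.

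**Lemma 1.** *For $\rho\ge1$,*
$$v(\tau)\le v(\rho\tau)\le\rho^2v(\tau),\quad\psi(\rho\tau)\le\rho^2\psi(\tau),\quad b(\rho\tau)\le\rho\,b(\tau),\quad d(\rho\tau)\le\frac{d(\tau)}\rho+d_2(\tau).$$
*Moreover, $\min(1,E_{\log})\le6H^2$ for every $\tau$.*

*Proof.* Write $S=S_\tau$, $A=A(\tau)$ and $S_{\rho\tau}=f(S)$, where $f(S)=S/(\rho-(\rho-1)S)$. On $[0,1]$, the function $f$ is convex and satisfies
$$S/\rho\le f(S)\le\min(S,\ S/\rho+S^2),\qquad1-f(S)\le\rho(1-S).$$
These give the bounds on $\psi$, $b$ and $d$.

Next,
$$|f(S)-f(A)|=\frac{\rho\,|S-A|}{(\rho-(\rho-1)S)(\rho-(\rho-1)A)}\le\rho f(A)\frac{|S-A|}A .$$
Jensen's inequality gives $A(\rho\tau)\ge f(A)$, so $v(\rho\tau)\le\rho^2v(\tau)$.

For monotonicity, let $Y=f(S)/A(\rho\tau)$ and $Y'=S/A$. Since $f(S)/S$ is non-decreasing, $Y-Y'$ is non-positive below some value of $S$ and non-negative above it. It has mean zero under $\nu$, and $Y+Y'$ increases with $S$. Hence $\int(Y^2-Y'^2)\,d\nu\ge0$.

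Finally, if $b\le1/2$, then $v\le b/A\le2H^2$ and $\psi\le4d\le4H$. If $b\ge1/2$, then $6H^2\ge1$. ∎

For $c>0$, let $\mathcal I_c=\min\{1,\inf_{d\le cK}E_{\log}\}$.

**Lemma 2.** *If $0<c<c'$, then $\mathcal I_{c'}\le\mathcal I_c\le C\,\mathcal I_{c'}$, with $C$ depending only on $c$ and $c'$.*

*Proof.* The first inequality is clear. For the second, take $\tau$ with $cK(\tau)<d(\tau)\le c'K(\tau)$. Let $\tau'>\tau$ solve $d=cK$, and put $\rho=2c'/c$.

If $\tau'\le\rho\tau$, Lemma 1 gives $E_{\log}(\tau')\le\rho^3E_{\log}(\tau)$.

Otherwise $d(\rho\tau)\ge cK(\tau)\ge2d(\tau)/\rho$, so Lemma 1 gives $d_2(\tau)\ge d(\tau)/\rho$. Hence $E_{\log}(\tau)\ge d(\tau)^2/\rho$. On the other hand,
$$H(\tau')\le K(\tau')+d(\tau')\le(1+1/c)\,d(\tau),$$
and $\min(1,E_{\log}(\tau'))\le6H(\tau')^2$. In both cases, $\min(1,E_{\log}(\tau'))\le C\,E_{\log}(\tau)$. ∎

### A.3 The logistic solution

**Lemma 3.** *Every positive solution of (1) for the logistic loss satisfies $B\asymp H$ and $d\lesssim K$. If also $r(0)\ge2$ and $V\ge4(M+s)$, then $d\gtrsim K$.*

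*Proof.* **Step 1: the shape of $r$.** The value $r=r(\omega)\in(0,V)$ is determined by $\omega+r=\log\frac{V-r}{r}$. Differentiating gives
$$-\frac1{r'}=1+\frac1r+\frac1{V-r}.\tag{8}$$
Let $r_0=r(0)$, so that $V=r_0(1+e^{r_0})\ge2r_0$. Put $L=2+r_0$ and $J(y)=\min(V,r_0+y)$ for $y\ge0$. We claim that, for $y\ge0$ and $\rho\ge1$,
$$\tfrac12J(y)\le r(-y)\le J(y),\qquad J(\rho y)\le\rho J(y),\qquad J(y+L)\le4J(y),\tag{9}$$
$$r(y)\le r_0e^{-y/L},\qquad r(L/4)\ge r_0/e .\tag{10}$$

The upper bound on $r(-y)$ follows from the Lipschitz property. For the lower bound, $r(-y)\ge r_0$, and either $r(-y)\ge V/2$ or $r(-y)=y+\log\frac{V-r}r\ge y$. The second inequality of (9) is immediate. For the third, use $r_0+y+L\le4(r_0+y)$ if $r_0\ge1$, and $V\le4r_0$ if $r_0\le1$.

For $\omega\ge0$ we have $r\le r_0\le V/2$, so (8) gives $1/L\le-r'/r\le1$. This proves the first part of (10), and the second when $r_0\le2$. When $r_0\ge2$, we have $r(L/4)\ge r_0-L/4\ge r_0/2$.

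**Step 2: labels that are not flipped.** Put
$$W=L+s,\qquad h=\min(1,W/M),\qquad J_*=J(s).$$
By (9), $J(W)\le4J_*$. Together with (10), this gives $r(\omega)\le4J_*e^{-\omega/W}$ for all $\omega\in\mathbb R$. Since $s\le W$,
$$\mathbb E\,r(Mx+sZ)^j\lesssim J_*^j\,e^{-Mx/W}\qquad(x\ge0,\ j=1,2).$$

Conversely, if $0\le x\le h/4$ and $Z\le-1$, then $Mx+sZ\le L/4-3s/4$. When $s\ge L/2$, this is at most $-s/4$, so $r\ge J_*/8$ by (9). When $s\le L/2$, we have $r\ge r_0/e$ and $J_*\le J(L)\le4r_0$. Thus $R(x)\gtrsim J_*$ on $[0,h/4]$. It follows that
$$R(0)\asymp J_*,\qquad I_+:=\mathbb E\big[|G|\,R(|G|)\big]\asymp J_*h^2,\qquad\mathbb E\big[r(\omega)^2\,\mathbf 1_{X>0}\big]\asymp J_*^2h .$$

**Step 3: flipped labels.** Put $g=J(M+s)/J_*$. By (9), $1\le g\le4(1+M/W)\le8/h$. Also by (9),
$$r(-M|G|+sZ)\le(1+|G|+|Z|)\,gJ_*,$$
and the left side is at least $gJ_*/2$ when $|G|\ge1$ and $Z\le-1$. Hence
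$$I_-:=\mathbb E\big[|G|\,R(-|G|)\big]\asymp gJ_*,\qquad\mathbb E\big[r(\omega)^2\,\mathbf 1_{X<0}\big]\lesssim\Delta g^2J_*^2 .$$
The last identity of (5) reads
$$(1-\Delta)I_+=\gamma R(0)\,b+\Delta I_- .\tag{11}$$
Dividing by $J_*$ gives
$$h^2\asymp b+\Delta g .\tag{12}$$
In particular, $\Delta g^2\lesssim h^2g\lesssim h$, and therefore $B\asymp h$.

**Step 4: identifying $h$.** By (5), $d\lesssim J_*/M\le W/M$ and $d\le1$, so $d\lesssim h$. By (12) and $1\le g\le8/h$,
$$\sqrt b+\sqrt\Delta\lesssim h\lesssim\sqrt b+\Delta^{1/3}.$$
Hence $H\lesssim h$ and $d\lesssim K$.

It remains to show $h\lesssim H$. This is clear if $b\ge1/2$. If $r_0\le1$ or $V\le r_0+s$, then $J_*\ge V/4$, so $g\le4$ and (12) gives the claim. In the remaining case, $A\ge1/2$ and $J_*=r_0+s\ge W/3$. Then (5) gives $d\gtrsim W/M\ge h$.

**Step 5: large $V$.** Suppose $r_0\ge2$ and $V\ge4(M+s)$. Then $J(M+s)\ge M$ and $J_*\le W$, so $g\ge1/h$. By (12), $h\gtrsim K$.

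The event $\{0<X\le h/4,\ -2\le Z\le-1\}$ has probability $\gtrsim h$. On it, $-V/2\le\omega\le L/4$, so
$$1\le r_0/2\le r(\omega)\le r_0+V/2\le V-1 .$$
By (8), $-r'\ge1/3$ on this event. Hence $d=-\mathbb E\,r'(\omega)\gtrsim h\gtrsim K$. ∎

### A.4 Proof of Theorem 2

Let $\tau(\lambda)$ be the effective ridge of the logistic solution. By (6) and Lemma 3, $T^2\asymp E_{\log}(\tau(\lambda))$ and $d\le C_0K$ at $\tau(\lambda)$, for a universal $C_0$. Thus $\epsilon_{\log}^2\gtrsim\mathcal I_{C_0}$.

Let $c_0$ be the constant in the last assertion of Lemma 3. We show that every $\tau_0$ with $d(\tau_0)\le c_0K(\tau_0)$ equals $\tau(\lambda)$ for some $\lambda$.

The function $\tau(\lambda)$ is continuous, and $\tau(\lambda)\ge4\lambda$ because $\hat V\le\sup\ell''=1/4$. If it missed $\tau_0$, it would therefore exceed $\tau_0$ for every $\lambda$. Since $\tau d(\tau)$ is increasing, we would have
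$$\lambda V=\tau\,d(\tau)\ge\tau_0\,d(\tau_0)>0 .$$
As $\lambda\to0$, $V$ would grow at least like $1/\lambda$, while $M+s=O(\lambda^{-1/2})$ by Proposition 1. For small $\lambda$, the last assertion of Lemma 3 would give
$$d(\tau_0)>d(\tau(\lambda))\ge c_0K(\tau(\lambda))\ge c_0K(\tau_0),$$
a contradiction.

Hence $\epsilon_{\log}^2\lesssim\mathcal I_{c_0}$, and Lemma 2 completes the proof. ∎

### A.5 Proof of Theorem 1(i)

Write $a_0(\tau)=\min(1,E_{\rm sq})^{1/2}$ and $a_1(\tau)=\min(1,E_{\log})^{1/2}$. If $d\le K$, then $d\le2$ and $H\le4$.

*Lower bound.* Let $\tau$ satisfy $d\le K$. If $E_{\rm sq}(\tau)\le1/2$, Lemma 1 gives $d(4\tau)\le1$ and $E_{\rm sq}(4\tau)\le16E_{\rm sq}(\tau)$. So in all cases $\epsilon_{\rm sq}\lesssim a_0(\tau)$.

Since $E_{\log}\ge HE_{\rm sq}/4$, and $H\gtrsim a_1+\sqrt\Delta$ by Lemma 1,
$$a_1^2\ge Ha_0^2/4\gtrsim(a_1+\sqrt\Delta)\,\epsilon_{\rm sq}^2 .$$
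Thus $a_1\gtrsim\epsilon_{\rm sq}^2$ and $a_1\gtrsim\Delta^{1/4}\epsilon_{\rm sq}$. Take the infimum over $\tau$ and apply Theorem 2.

*Upper bound.* Let $d(\tau_0)\le1$ and put $a=a_0(\tau_0)$. We show that $\epsilon_{\log}\lesssim f_+(a)$. Since $f_+(a)\ge a/2$, this is clear if $a=1$. It is also clear if $d(\tau_0)\le K(\tau_0)$, because then $a_1(\tau_0)\le2a$.

Otherwise let $\tau=\rho\tau_0$, with $\rho>1$, solve $d=K$, and write $a_1=a_1(\tau)$. At this point $H\le2d$, so Lemma 1 gives
$$a_1+\Delta^{1/3}\lesssim d(\tau)\le\frac1\rho+a^2 .$$
If $d(\tau)\le2a^2$, then $a_1\lesssim a^2\lesssim f_+(a)$. If not, then $\rho\le2/d(\tau)$, and Lemma 1 gives
$$a_1\le2\rho\,a\lesssim\frac a{a_1+\Delta^{1/3}} .$$
Hence $a_1\lesssim\min(a^{1/2},\,a\Delta^{-1/3})\asymp f_+(a)$.

Finally, take the infimum over $\tau_0$. The function $f_+$ is continuous and increasing, and $f_+(C\epsilon)\le Cf_+(\epsilon)$ for $C\ge1$. ∎

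### A.6 Proof of Theorem 3

(i) The likelihood ratio of $\mathcal N(0,s^2)$ with respect to $\mathcal N(Mx,s^2)$ has second moment $e^{x^2/T^2}$. By Cauchy–Schwarz,
$$\mathbb E\,r(Mx+sZ)^2\ge R(0)^2e^{-x^2/T^2}.$$
Averaging over $x=X$ gives $B\ge\gamma^{-2}\,T/\sqrt{T^2+2}$. Since $R(x)\ge R(0)>0$ for $x<0$, we also have $B\ge\gamma^{-2}\Delta$.

We may assume $T\le1$. Then (6), the bound $d\le1$ and Theorem 2 give
$$T^2\gtrsim(T+\Delta)\,E_{\rm sq}(\tau)\gtrsim(T+\Delta)\,\epsilon_{\rm sq}^2,$$
which is the claim.

(ii) If $\ell$ is non-increasing, then $R\ge0$. Moreover, $R$ is $M$-Lipschitz. With $h_0=\min(1,R(0)/M)$, these two facts give
$$I_+\gtrsim R(0)\,h_0^2,\qquad I_-\le R(0)+M\le2R(0)/h_0 .$$
Identity (11) holds for every loss. It yields $h_0^2\lesssim b+\Delta/h_0$, so $h_0\lesssim K$.

By (5), $d\le h_0$. Hence $d\le CK$ for a universal $C\ge1$, and we choose $\epsilon_0$ so that $\epsilon_0^2\le1/(4C)$. Now (4) and (6) give $T^2\ge v\gtrsim\epsilon_2^2$. ∎

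### A.7 Proof of Proposition 1

**Existence.** The square loss was solved in (7). For the logistic loss, write $\hat m=\gamma\,\mathbb E\,p(sZ)$, and set $p=-\ell'$ at $V=0$. Then $\hat V,\hat m,\hat q\in(0,1]$ depend continuously on $(M,s,V)\in[0,\infty)^3$. Since $k\le\Lambda/\lambda$, equations (1) define a continuous map of a compact cube into itself. Brouwer's theorem gives a fixed point. It is positive because neither $\mu$ nor $\nu$ is concentrated at $0$.

**Convergence.** We use the convex Gaussian min-max theorem [15]. Let $\mathbf Y,\mathbf Z,\boldsymbol\xi$ be independent and standard Gaussian, let $\mathbf B$ be a fixed matrix, and let $\Psi$ be continuous. Over compact sets, define
$$\Phi=\min_{\mathbf w}\max_{\mathbf p}\big[\mathbf p^\top\mathbf Y\mathbf B\mathbf w+\Psi\big],\qquad\Phi'=\min_{\mathbf w}\max_{\mathbf p}\big[\|\mathbf B\mathbf w\|\,\mathbf p\cdot\mathbf Z+\|\mathbf p\|\,\boldsymbol\xi\cdot\mathbf B\mathbf w+\Psi\big].$$
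Then $\mathbb P(\Phi<c)\le2\,\mathbb P(\Phi'\le c)$. If the sets are convex and $\Psi$ is convex-concave, also $\mathbb P(\Phi>c)\le2\,\mathbb P(\Phi'\ge c)$. The theorem is usually stated with $\mathbf B=I$. For general $\mathbf B$, apply it to the variable $(\mathbf B\mathbf w,\delta\mathbf w)$ and let $\delta\to0$.

Let $\Pi=I-\mathbf t\mathbf t^\top$, $M_{\mathbf w}=\mathbf t\cdot\Sigma^{1/2}\mathbf w$ and $s_{\mathbf w}=\|\Pi\Sigma^{1/2}\mathbf w\|$. The training margins are distributed as $M_{\mathbf w}\mathbf X+\mathbf Y\Pi\Sigma^{1/2}\mathbf w$, where $\mathbf X$ has i.i.d. entries distributed as $X$ and is independent of $\mathbf Y$. Writing $\ell$ through its convex conjugate $\ell^*$ and conditioning on $\mathbf X$, the auxiliary objective is
$$\phi(\mathbf w,\mathbf p)=\frac1N\sum_i\big[-p_i(M_{\mathbf w}X_i+s_{\mathbf w}Z_i)-\ell^*(-p_i)\big]-\frac{\|\mathbf p\|}N\,\boldsymbol\xi\cdot\Pi\Sigma^{1/2}\mathbf w+\frac\lambda2\|\mathbf w\|^2 .$$
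Since $\lambda\|\hat{\mathbf w}\|^2\le2\ell(0)$, we restrict $\mathbf w$ to a large fixed ball. For the logistic loss, $\mathbf p\in[0,1]^N$. For the square loss, we impose $\|\mathbf p\|\le C\sqrt N$ with $C$ large, which with high probability does not change the original problem.

Given a positive solution of (1), define
$$\bar p_i=p(MX_i+sZ_i),\qquad\bar{\mathbf w}=\Sigma^{1/2}(\hat V\Sigma+\lambda)^{-1}\big(\hat m\,\mathbf t+\sqrt{\hat q/N}\,\boldsymbol\xi\big).$$
By (1) and the law of large numbers, in probability,
$$M_{\bar{\mathbf w}}\to M,\qquad s_{\bar{\mathbf w}}\to s,\qquad\frac{\boldsymbol\xi\cdot\Pi\Sigma^{1/2}\bar{\mathbf w}}{\sqrt N}\to\sqrt{\hat q}\,V,\qquad-\frac{\bar{\mathbf p}\cdot\mathbf Z}N\to s\hat V>0 .$$
Also $\|\bar{\mathbf w}\|^2$ tends to a constant $n_*$. Put $\phi_*=\mathbb E\,\ell(\omega+r(\omega))+\lambda n_*/2$.

With high probability, $\phi(\cdot,\bar{\mathbf p})$ is $\lambda$-strongly convex. Its gradient at $\bar{\mathbf w}$ is
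$$(\hat V\Sigma+\lambda)\bar{\mathbf w}-\Sigma^{1/2}\big(\hat m\,\mathbf t+\sqrt{\hat q/N}\,\boldsymbol\xi\big)+o(1)=o(1).$$
Its value there tends to $\phi_*$, because $-p=\ell'(\omega+r)$. Hence, uniformly on the ball,
$$\max_{\mathbf p}\phi(\mathbf w,\mathbf p)\ge\phi_*+\tfrac\lambda2\|\mathbf w-\bar{\mathbf w}\|^2-o(1).$$
Conversely, the inequality $\|\mathbf p\|\|\bar{\mathbf p}\|\ge\mathbf p\cdot\bar{\mathbf p}$ gives
$$\max_{\mathbf p}\phi(\bar{\mathbf w},\mathbf p)\le\frac1N\sum_i\ell(MX_i+sZ_i+V\bar p_i)+\frac\lambda2n_*+o(1)=\phi_*+o(1).$$

Apply the min-max theorem first to the whole ball. Then apply it to the closed subset on which $(M_{\mathbf w},s_{\mathbf w},\|\mathbf w\|^2)$ is at least a fixed distance from $(M,s,n_*)$. The optimal value converges to $\phi_*$, and
$$(M_{\hat{\mathbf w}},\,s_{\hat{\mathbf w}},\,\|\hat{\mathbf w}\|^2)\to(M,s,n_*).$$
This gives the limiting error. It also gives $M^2+s^2\le\Lambda n_*\le2\Lambda/\lambda$.

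**Uniqueness and continuity.** The limits just obtained determine $M$, $s$ and $\mathbb E\,\ell(\omega+r(\omega))$. For the logistic loss, the last quantity is strictly decreasing in $V$, so $V$ is determined as well. As $\lambda$ ranges over a compact subset of $(0,\infty)$, the fixed points stay in a compact cube and have a closed graph. Being unique, they depend continuously on $\lambda$. ∎
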